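\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\trieq}{\triangleq}
\newcommand{\on}[1]{\|#1\|_{\circ}}

\title{\bf Sharp-Order Error Bounds for an Event-Triggered UAV
Time-Coordination Law on Fixed Digraphs with a Spanning Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a quantitative analysis of the event-triggered
time-coordination law of Kang, Kaminer, Cichella, and Hovakimyan. We consider
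$n$ UAVs with bounded path-following errors that communicate without delay over
a fixed unweighted digraph with a spanning tree and maximum in-degree $d$. The
coupling gain $a$ and the damping gain $b$ are assumed to satisfy
$b^2/a>\min\{c_*n,2d\}$ with a fixed relative margin, where $c_*=0.2926\ldots$
Neither $c_*$ nor $2$ can be lowered. We prove an input-to-state estimate for
the coordination error whose overshoot constant depends only on the margin. Its
rate is of order $a/(bT)$ and its gain from the path-following input is of order
$T/a$, where $T$ is the mixing time of the digraph. For this law, both orders
are optimal on every such digraph. Although $T$ can be exponential in $n$, the
network enters our bounds on the pace error and the inter-event time only
through factors that are polynomial in $n$.
\end{abstract}

\section{INTRODUCTION}
UAVs that carry a load together, survey an area, or land in sequence must keep
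a common schedule. Coordinated path following meets this need in layers.
Trajectories are planned in advance, each vehicle tracks a virtual target on its
own trajectory, and a consensus law adjusts the virtual times of the targets.
Exponential stability of the last layer was established in
\cite{Xargay,Cichella} for bidirectional networks connected in an integral
sense.

Event-triggered communication (ETC) replaces continuous exchange by occasional
broadcasts \cite{Seyboth,Berneburg}. Kang et al.\ brought it to time
coordination in \cite{Kang25,Kang23}. The result we strengthen is
\cite[Theorem~1]{Kang25}. It states that, on a fixed digraph with a spanning
tree, there exist gains $a,b$ for which the coordination error is
input-to-state stable (ISS) and the inter-event times are bounded below. The
gains certified by its proof satisfy $b^2/a\ge n+n^2/\sigma_2$, where $\sigma_2$
is the least real part of a nonzero Laplacian eigenvalue. Its constants come
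from a Lyapunov equation for the whole network, and its inter-event bound can be
exponentially small in $n$; see Remarks~\ref{rem:gains} and~\ref{rem:slow}. The
companion paper \cite{Kang23} admits switching digraphs, with a guaranteed rate
that is exponentially small in $n$.

With continuous communication, the loop is stable exactly when
$b^2\re\lambda>a(\im\lambda)^2$ for every nonzero Laplacian eigenvalue $\lambda$
\cite{Zhu,Parsegov}. By Gershgorin's theorem, $b^2\ge2ad$ suffices when the
in-degrees are at most $d$. The possible eigenvalues for a given $n$ were
studied by Agaev and Chebotarev \cite{Agaev}. Their circulant examples span a
polygon which, after scaling, tends to a region bounded by two cycloids. Their
conjecture that this polygon contains all eigenvalues fails for $n\ge5$
\cite{Chebotarev}. In any case, a digraph Laplacian can be far from normal, so
its eigenvalues do not control transients or disturbance gains. Second-order
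protocols can scale badly \cite{Tegling}, and the size-independent transient
bounds of \cite{Hansson} are obtained by changing the protocol. This leaves open
how well the law of \cite{Kang25} performs on a large, unknown digraph.

We keep that law unchanged and make three contributions. Each holds for a fixed
unweighted digraph with a spanning tree, bounded path-following errors, and
gains with $a\min\{c_*n,2d\}\le(1-\varepsilon)b^2$. The implied constants depend
only on $\varepsilon$.
\begin{enumerate}
\item We prove an ISS estimate whose overshoot constant is independent of the
number of UAVs and of the topology. If $c_*$ or $2$ is lowered, even stability
is lost on some digraph.
\item The estimate has rate of order $a/(bT)$ and disturbance gain of order
$T/a$, where $T$ is the mixing time. We prove that this law admits no estimate
of better order on any individual digraph.
\item Disturbances enter the pace error and the inter-event bound through the
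factor $\min\{\sqrt{dT},n\ln(2+dT)\}$, which is $O(n^2\ln n)$ for all
topologies. This factor has the correct order on directed rings.
\end{enumerate}
The main step is to factor the closed-loop flow into a uniformly bounded
operator and a slowed first-order consensus flow. It rests on a resolvent
inequality for digraph Laplacians with a constant independent of $n$.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:frame} states the
problem. Section~\ref{sec:main} recalls the law and proves the main theorem.
Section~\ref{sec:ex} gives the lower bounds, and Section~\ref{sec:con} concludes.

\section{PRELIMINARIES}\label{sec:pre}
The letter $C$ denotes a positive absolute constant that may change from line to
line.

\subsection{Graph Theory}
Let $\mathcal D$ be a digraph without loops on $n\ge2$ nodes. Set
$\mathcal A_{ij}=1$ if node $i$ receives from node $j$, and $\mathcal A_{ij}=0$
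otherwise. Write $\mathcal N_i=\{j:\mathcal A_{ij}=1\}$ and
$d=\max_i|\mathcal N_i|$. The Laplacian is given by
$(Lx)_i=\sum_j\mathcal A_{ij}(x_i-x_j)$, and $\ee^{-tL}$ is a stochastic matrix
for $t\ge0$.

We measure disagreement by $\diam x\trieq\max_{i,j}|x_i-x_j|$, which is a norm
on $\mathbb C^n/\mathrm{span}\{1_n\}$. The induced operator norm is denoted by
$\on{\cdot}$. For a real matrix $S$ with equal row sums, it is the Dobrushin
coefficient
\begin{equation}\label{dob}
\on S=\frac12\max_{i,j}\sum_k|S_{ik}-S_{jk}|\le\max_i\sum_k|S_{ik}|.
\end{equation}

Suppose that $\mathcal D$ has a directed spanning tree. Then $0$ is a simple
eigenvalue of $L$, and the others have positive real parts, the least of which
is $\sigma_2$. The \emph{mixing time} is
$T\trieq\min\{t:\on{\ee^{-tL}}\le1/\ee\}$. It satisfies
\begin{equation}\label{mix}
\on{\ee^{-tL}}\le\ee^{1-t/T},\qquad
\frac1{\min\{n,2d\}}\le T\le\lceil(\ee n)^n\rceil .
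\end{equation}
The first bound follows from submultiplicativity, and the second from
$1/T\le\sigma_2\le\operatorname{tr}L/(n-1)$. For the third, expand
$\ee^{-L}=\ee^{-n}\sum_k(n\mathbb I-L)^k/k!$. Every entry in the column of a
root is at least $(\ee n)^{-n}$, so $\on{\ee^{-L}}\le1-(\ee n)^{-n}$.

\subsection{The Cycloid Region}
For $0\le\phi\le\pi$, put
\[
\zeta(\phi)\trieq\frac{\phi-\sin\phi\cos\phi+\ii\sin^2\phi}{\pi},\qquad
H(\phi)\trieq\frac{\sin\phi-\phi\cos\phi}{\pi}.
\]
The cycloid $\zeta$ and its conjugate bound the limiting region $\Omega$ of
\cite{Agaev}. Since $\zeta'=\frac2\pi\sin\phi\,(\sin\phi+\ii\cos\phi)$, this
region is convex, and
\begin{equation}\label{omega}
\Omega=\{\sigma+\ii\omega:\ |\omega|\sin\phi-\sigma\cos\phi\le H(\phi)
\text{ for all }\phi\in[0,\pi]\}.
\end{equation}
The inequality indexed by $\phi$ is an equality at $\zeta(\phi)$. Taylor
expansion at $0$ and positivity on $(0,\pi]$ give
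\begin{equation}\label{cusp}
|\zeta|\le C\phi^2,\qquad|\zeta'|\le\phi,\qquad
\re\zeta\ge\phi^3/C,\qquad H\ge\phi^3/C.
\end{equation}
Finally, define
\[
c_*\trieq\max_{0<\phi\le\pi}\frac{(\im\zeta(\phi))^2}{\re\zeta(\phi)} .
\]
The maximum is attained at the root $\phi_*=0.987\ldots$ of
$2\phi=\tan\phi+\sin\phi\cos\phi$ in $(0,\pi/2)$. This root is unique because
the difference of the two sides vanishes at $0$ and has derivative
$\cos2\phi\tan^2\phi$. One finds $c_*=\sin(2\phi_*)/\pi=0.2926\ldots$

\section{TIME-COORDINATED PATH-FOLLOWING FRAMEWORK}\label{sec:frame}
\subsection{Path Following of a Single UAV}
The framework is that of \cite{Kang25}. The $i$th UAV has position $p_i(t)$, a
planned trajectory $p_{d,i}$, and a virtual time $\gamma_i(t)$. Its
path-following error is $e_{PF,i}(t)=p_i(t)-p_{d,i}(\gamma_i(t))$. The onboard
controllers are assumed to keep the stacked error bounded:
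\begin{equation}\label{pf}
\|e_{PF}(t)\|\le\rho,\qquad t\ge0.
\end{equation}
As in the analysis of \cite{Kang25}, the virtual times are unconstrained real
variables defined for all $t\ge0$.

\subsection{Time Coordination of Multiple UAVs}
The objectives are $\gamma_i=\gamma_j$ and $\dot\gamma_i=\dot\gamma_d$ for all
$i,j$. The desired pace $\dot\gamma_d$ is known to all UAVs and has a bounded
derivative. We call $\dot\gamma_i-\dot\gamma_d$ the \emph{pace error} and
\[
J(t)\trieq\diam\gamma(t)+\frac1b\diam\dot\gamma(t)
\]
the \emph{coordination error}, where $b$ is the damping gain introduced below.

\begin{assumption}\label{a1}
A broadcast of UAV $j$ is received, without delay, by exactly those UAVs $i$
for which $j\in\mathcal N_i$.
\end{assumption}
\begin{assumption}\label{a2}
The digraph $\mathcal D$ is fixed and has a directed spanning tree.
\end{assumption}

\noindent\textit{Problem:} Under \eqref{pf} and Assumptions~\ref{a1}
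and~\ref{a2}, find which gains can be used in the law of \cite{Kang25} when only
$n$ or only $d$ is known. For these gains, determine how the errors and the
inter-event times depend on the network.

\section{MAIN RESULT}\label{sec:main}
The coordination law of \cite{Kang25} is
\begin{equation}\label{law}
\ddot\gamma_i=-b(\dot\gamma_i-\dot\gamma_d)
-a\sum_{j\in\mathcal N_i}(\gamma_i-\hat\gamma_j)+\bar\alpha_i,\qquad
\bar\alpha_i=k_{PF}\frac{\dot p_{d,i}(\gamma_i)^\top e_{PF,i}}
{\|\dot p_{d,i}(\gamma_i)\|+\eta},
\end{equation}
with $a,b,k_{PF},\eta>0$. UAV $j$ broadcasts $(\gamma_j,\dot\gamma_j)$ at times
$0=t^j_0<t^j_1<\cdots$. Between broadcasts, the estimate $\hat\gamma_j$ obeys
\begin{equation}\label{est}
\ddot{\hat\gamma}_j=-b(\dot{\hat\gamma}_j-\dot\gamma_d),\qquad
\hat\gamma_j(t^j_k)=\gamma_j(t^j_k),\quad
\dot{\hat\gamma}_j(t^j_k)=\dot\gamma_j(t^j_k).
\end{equation}
With $e_j\trieq\hat\gamma_j-\gamma_j$, the next broadcast takes place at
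\begin{equation}\label{trig}
t^j_{k+1}=\inf\{t>t^j_k:|e_j(t)|>h(t)\},\qquad h(t)=c_1+c_2\ee^{-c_3t},
\end{equation}
where $c_1>0$ and $c_2,c_3\ge0$. Thus $|e_j|\le h$, and the closed loop is
\begin{equation}\label{loop}
\ddot\gamma+b(\dot\gamma-\dot\gamma_d1_n)=-u,\qquad
u\trieq aL\gamma-f,\qquad f\trieq a\mathcal Ae+\bar\alpha .
\end{equation}
Each $|f_i(t)|$ is at most
\[
w(t)\trieq ad\,h(t)+\max_i|\bar\alpha_i(t)|,\qquad\text{and}\qquad
\bar w\trieq\sup_{t\ge0}w(t)\le ad(c_1+c_2)+k_{PF}\rho .
\]
Subtracting \eqref{loop} from \eqref{est} gives $\ddot e_i+b\dot e_i=u_i$, so
\begin{equation}\label{eint}
e_i(t)=\int_{t^i_k}^t\frac{1-\ee^{-b(t-s)}}b\,u_i(s)\,ds,\qquad
t\in[t^i_k,t^i_{k+1}).
\end{equation}
Since \eqref{loop} is linear with bounded input $f$, the signal $u$ is bounded
on bounded intervals. By \eqref{eint} and $h\ge c_1$, events cannot accumulate.
Hence solutions exist for all $t\ge0$, whatever the gains.

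We need three lemmas. The first bounds the resolvent of $L$ outside $n\Omega$.
Its proof uses the duality of intersections of congruent disks \cite{Bezdek}, a
Bonnesen-type inequality \cite{Osserman}, and the complementary digraph as in
\cite{Agaev}. We prove the facts that we need.

\begin{lemma}\label{lem:res}
For every digraph on $n$ nodes, $x\in\mathbb C^n$, $\lambda\in\mathbb C$, and
$\phi\in[0,\pi]$,
\begin{equation}\label{res}
\bigl(|\im\lambda|\sin\phi-\re\lambda\cos\phi-nH(\phi)\bigr)\diam x
\le8\diam(Lx-\lambda x).
\end{equation}
\end{lemma}
\begin{proof}
The complementary digraph has Laplacian $L^c=n\mathbb I-1_n1_n^\top-L$.
Replacing $(L,\lambda,\phi)$ by $(L^c,n-\lambda,\pi-\phi)$ changes neither side
of \eqref{res}, because $H(\pi-\phi)=H(\phi)+\cos\phi$. So assume
$\phi\le\pi/2$. By conjugation, assume $\lambda=\sigma-\ii\omega$ with
$\omega\ge0$. We may also assume $\diam x>0$, and we may translate and rescale
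the points $x_j\in\mathbb C$. Write $\langle y,z\rangle=\re(y\bar z)$ and
$\nu_\theta=\ee^{\ii\theta}$.

\emph{Step 1: An intersection of disks.}
Let $Z_R=\{z:|z-x_j|\le R\text{ for all }j\}$, and let $R_0$ be the radius of
the smallest disk containing all $x_j$. The set $\{(z,R):z\in Z_R\}$ is closed
and convex, so the diameter of $Z_R$ is continuous for $R\ge R_0$. It equals $0$
at $R_0$ and is at least $2R_0$ at $2R_0$. Hence it equals $R$ for some $R>R_0$.
Rescale so that this $R$ is $1$, put $Z=Z_1$, and move the origin to the
midpoint of a diameter of $Z$. Note that $\diam x\le2$.

The boundary of $Z$ consists of finitely many unit arcs, each centered at some
$x_j$. Let $z(\theta)$ be the boundary point with inner normal $\nu_\theta$, and
let $c(\theta)=z(\theta)+\nu_\theta$. Put $\chi(\theta)=1$ while $z(\theta)$
runs along an arc, and $\chi(\theta)=0$ while it rests at a vertex. Except at
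finitely many angles,
\begin{equation}\label{zc}
z'=-\ii\chi\nu_\theta,\qquad c'=\ii(1-\chi)\nu_\theta,
\end{equation}
and $c(\theta)$ is one of the $x_j$ whenever $\chi(\theta)=1$.

Let $K=\{y:|y-v|\le1\text{ for all }v\in Z\}$. This compact convex set contains
every $x_j$. It contains $Z$, because $Z$ has diameter $1$. It also contains
every $c(\theta)$. Indeed, at a vertex $z$ we have
$\nu_\theta=\beta_1\nu_{\theta_1}+\beta_2\nu_{\theta_2}$, where
$\nu_{\theta_1},\nu_{\theta_2}$ are the normals of the adjacent arcs,
$\beta_1,\beta_2\ge0$, and $\beta_1+\beta_2\ge1$. For $v\in Z$, the two
inequalities $|v-z|^2\le2\langle v-z,\nu_{\theta_l}\rangle$ then give
$|v-z|^2\le2\langle v-z,\nu_\theta\rangle$, which is $|v-c(\theta)|\le1$.

\emph{Step 2: The contribution of one node.}
We claim that
\begin{equation}\label{Gamma}
\Gamma(y)\trieq\int_0^{2\pi}
\langle y-c(\theta),\nu_{\theta+\phi}\rangle_+\,\chi(\theta)\,d\theta
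\le\frac\pi2H(\phi),\qquad y\in K,
\end{equation}
where the subscript $+$ denotes the positive part. Since $\Gamma$ is convex, it
suffices to treat $y\in\partial K$. Write $y-z(\theta)=(X+\ii Y)\nu_\theta$ and
$r=|y-z(\theta)|\le1$. Then $(r^2)'=2\chi Y$ by \eqref{zc}. The inner product in
\eqref{Gamma} equals $Y\sin\phi-(1-X)\cos\phi$, so it can be positive only where
$Y>0$. There, the Cauchy--Schwarz inequality gives $X+\sqrt{1-r^2}\,Y/r\le1$.
Hence the integrand on $\{Y>0\}$ is at most
\begin{equation}\label{exact}
\bigl(r\sin\phi-\sqrt{1-r^2}\cos\phi\bigr)_+\,r'.
\end{equation}

Consider an angle at which $Y=0$. If $0<X<1$, then $y=(1-X)z(\theta)+Xc(\theta)$
with $z(\theta),c(\theta)\in K$. This gives $|y-v|^2\le1-X(1-X)$ for all
$v\in Z$, contradicting $y\in\partial K$. So either $X=1$ and $r=1$, or
$X\le0$. In the latter case $z(\theta)$ is the unique point of $Z$ nearest to
$y$, and $r=r_0\trieq\operatorname{dist}(y,Z)$.

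The function $Y$ has zeros, since $Y=X'$. On each component of $\{Y>0\}$,
therefore, $r$ is either constant or increases monotonically from $r_0$ to $1$.
The set $\{r=r_0\}$ is a single closed interval of angles, namely the normals at
the nearest point. A component of the second kind contains the angles
immediately after this interval, so there is at most one. Integrating
\eqref{exact} with $r=\cos\beta$ now gives
\[
\Gamma(y)\le\int_0^\phi\sin(\phi-\beta)\sin\beta\,d\beta=\frac\pi2H(\phi).
\]

\emph{Step 3: The normalization.}
Let $k(\theta)=\langle c(\theta),\nu_\theta\rangle$. By \eqref{zc},
$c\bar\nu_\theta=k+\ii k'$ and $\chi=1-k-k''$. Integration by parts gives
\[
W\trieq\int_0^{2\pi}c\,\bar\nu_\theta\,\chi\,d\theta
=\frac\pi2+\int_0^{2\pi}\Bigl((k')^2-\bigl(k-\tfrac12\bigr)^2\Bigr)d\theta .
\]
In particular, $W$ is real. By the choice of origin, $k=1/2$ at the two opposite
directions of a diameter of $Z$. Wirtinger's inequality on the two intervals of
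length $\pi$ between them yields $W\ge\pi/2$.

\emph{Step 4: Conclusion.}
Put $g=Lx-\lambda x$, so that
$-\lambda x_i=\sum_j\mathcal A_{ij}(x_j-x_i)+g_i$. For each $\theta$ with
$\chi(\theta)=1$, take this equation for the least $i$ with $x_i=c(\theta)$.
Pair it with $\nu_{\theta+\phi}$ and integrate. Since
$\int\chi\nu_\theta\,d\theta=0$ by \eqref{zc}, we may replace $g_i$ by
$g_i-g_1$. Using $0\le\mathcal A_{ij}\le1$ and \eqref{Gamma}, we obtain
\[
W(\omega\sin\phi-\sigma\cos\phi)\le\sum_j\Gamma(x_j)+2\pi\diam g
\le\frac\pi2\bigl(nH(\phi)+4\diam g\bigr).
\]
Since $W\ge\pi/2$ and $\diam x\le2$, this proves \eqref{res}.
\end{proof}

In the time variable $\tau=bt$, and modulo $1_n$, the unforced flow of
$(\gamma,\dot\gamma/b)$ is $\ee^{\tau B(M)}$, where
\[
M\trieq\frac a{b^2}L,\qquad
B(z)\trieq\begin{bmatrix}0&1\\-z&-1\end{bmatrix}.
\]
The next lemma compares it with first-order consensus. Pairs of vectors are
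normed by the sum of their diameters.

\begin{lemma}\label{lem:fac}
Let Assumption~\ref{a2} hold, and suppose that
\begin{equation}\label{gain}
a\min\{c_*n,\,2d\}\le(1-\varepsilon)b^2
\end{equation}
for some $\varepsilon\in(0,1/2]$. Put $\delta=\varepsilon/60$ and
$G_\tau(z)=\ee^{\delta\tau z}\ee^{\tau B(z)}$. Then, for all $\tau\ge0$,
\[
\ee^{\tau B(M)}=G_\tau(M)\,(\mathbb I_2\otimes\ee^{-\delta\tau M}),\qquad
\on{G_\tau(M)}\le C\varepsilon^{-2}.
\]
\end{lemma}
\begin{proof}
Only the bound needs proof. The function $G_\tau$ is entire. We estimate it on
the two closed curves
\[
\mathcal C_1=N\,\partial\Omega,\quad N=\frac{1-\varepsilon/2}{c_*}\in[2.5,3.5],
\qquad
\mathcal C_2=\{D(1-\ee^{\ii\theta})\},\quad
D=\frac{1-\varepsilon}2\in[\tfrac14,\tfrac12].
\]
Every point $z=\sigma+\ii\omega$ of either curve satisfies
\begin{equation}\label{curve}
0\le\sigma\le3.5,\qquad\omega^2\le(1-\varepsilon/2)\sigma,\qquad|1-4z|\ge1/C .
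\end{equation}
The last bound holds because the union of these curves over the stated closed
ranges of $N$ and $D$ is compact and avoids $1/4$.

The eigenvalues of $B(z)$ are $s_\pm=(-1\pm\sqrt{1-4z})/2$, labeled so that
$\re s_-\le-1/2\le\re s_+$. Writing $s_+=-\xi+\ii y$ in $z=-s_+-s_+^2$ gives
\begin{equation}\label{roots}
\sigma=\xi-\xi^2+y^2,\qquad\omega^2=y^2(1-2\xi)^2 .
\end{equation}
If $\sigma>0$ and $\xi<\varepsilon\sigma/30$, then
$\omega^2>\sigma(1-\varepsilon/30)(1-14\varepsilon/30)
\ge(1-\varepsilon/2)\sigma$, contrary to \eqref{curve}. If $\sigma=0$, then
$z=s_+=0$. Hence, on both curves,
\begin{equation}\label{decay}
\re(s_++\delta z)\le-\delta\sigma,\qquad\re(s_-+\delta z)\le-1/4 .
\end{equation}
From $s_+s_-=z$ we get $|s_-+1|=|s_+|\le2|z|$ and $|s_++z|=|s_+|^2\le4|z|^2$. By
\eqref{curve}, the spectral projections
$\Pi_\pm(z)=\pm(B(z)-s_\mp\mathbb I)/(1+2s_+)$ satisfy
$\|\Pi_\pm(z)-\Pi_\pm(0)\|\le C|z|$. Moreover,
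\begin{equation}\label{split}
G_\tau(z)=\ee^{(s_++\delta z)\tau}\Pi_+(z)+\ee^{(s_-+\delta z)\tau}\Pi_-(z).
\end{equation}

\emph{Case 1: $c_*an\le(1-\varepsilon)b^2$.}
Let $N_0=an/b^2$, so that $N-N_0\ge\varepsilon$. Lemma~\ref{lem:res},
\eqref{omega}, and Assumption~\ref{a2} place the spectrum of $M$ on the quotient
space in $N_0\Omega\setminus\{0\}$, which lies strictly inside $\mathcal C_1$.
At $z=N\zeta(\phi)$ with $\phi>0$, and at its conjugate, the same lemma gives
\[
\on{(z\mathbb I-M)^{-1}}\le\frac8{(N-N_0)H(\phi)}\le\frac C{\varepsilon\phi^3}.
\]
This bound is not integrable along $\mathcal C_1$, so we first subtract from
$G_\tau$ the entire function
\[
\tilde G_\tau(z)=\ee^{-(1-\delta)\tau z}\Pi_+(0)+\ee^{-\tau}\Pi_-(0).
\]
We have $\on{\tilde G_\tau(M)}\le C$ because $\ee^{-(1-\delta)\tau M}$ is
stochastic. Apply the inequality
$|\ee^{v}-\ee^{v'}|\le|v-v'|\ee^{\max\{\re v,\re v'\}}$ to each term of
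\eqref{split}. Together with \eqref{decay} and the estimates following it, this
gives
\[
\|G_\tau(z)-\tilde G_\tau(z)\|
\le C\bigl(|z|+\tau|z|^2\ee^{-\delta\sigma\tau}\bigr),\qquad z\in\mathcal C_1 .
\]
By Cauchy's formula and \eqref{cusp},
\[
\on{G_\tau(M)-\tilde G_\tau(M)}
\le\frac C\varepsilon\int_0^\pi
\bigl(1+\tau\phi^2\ee^{-\delta\tau\phi^3/C}\bigr)d\phi
\le\frac C{\varepsilon\delta}.
\]

\emph{Case 2: $2ad\le(1-\varepsilon)b^2$.}
Here we follow the Fourier method for maximum-norm stability of difference
schemes \cite{Thomee}. The matrix $P=\mathbb I-M/D$ is stochastic. Expand
$F(\theta)\trieq G_\tau(D(1-\ee^{\ii\theta}))=\sum_{k\ge0}F_k\ee^{\ii k\theta}$.
Then $G_\tau(M)=\sum_kF_k\otimes P^k$, so it suffices to bound
$\sum_k\|F_k\|$, in the Frobenius norm.

For $|\theta|<\pi$ we have $\sigma\ge\theta^2/C$, and the $\theta$-derivatives
of $s_\pm$ and $\Pi_\pm$ are bounded by \eqref{curve}. Since
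$ds_+/dz=-1/(1+2s_+)$,
\[
\frac d{d\theta}(s_++\delta z)=\ii(1-\delta)D+O(|\theta|).
\]
With $m=\lfloor(1-\delta)D\tau\rfloor$, it follows from \eqref{decay} and
\eqref{split} that
\[
\|F\|\le C\ee^{-\delta\sigma\tau},\qquad
\|F'-\ii mF\|\le C\bigl(1+\tau|\theta|\ee^{-\delta\sigma\tau}\bigr).
\]
Let $\ell=\sqrt{1+\tau}$. Then
$\sum_{k\in\mathbb Z}(\ell+(k-m)^2/\ell)^{-1}\le1+\pi$. The Cauchy--Schwarz
inequality and Parseval's identity give
\[
\Bigl(\sum_k\|F_k\|\Bigr)^2
\le C\int_{-\pi}^\pi\Bigl(\ell\|F\|^2+\frac{\|F'-\ii mF\|^2}\ell\Bigr)d\theta
\le C\delta^{-3/2}.\qedhere
\]
\end{proof}

Events are driven by $L\gamma$, which can be much smaller than $\diam\gamma$.
The last lemma quantifies this. Its proof starts from the monotonicity of the
temporal Fisher information of a Markov chain, observed by Ito and Dechant
\cite{Ito}.

\begin{lemma}\label{lem:speed}
Under Assumption~\ref{a2}, for all $t>0$,
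\begin{equation}\label{speed}
\on{L\ee^{-tL}}\le\min\Bigl\{2d,\ \sqrt{d/t},\ \frac{n-1}t\Bigr\}.
\end{equation}
Consequently,
\begin{equation}\label{Lambda}
\int_0^\infty\on{L\ee^{-tL}}\,dt\le C\Lambda,\qquad
\Lambda\trieq\min\bigl\{\sqrt{dT},\ n\ln(2+dT)\bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $q(t)$ be a row of $\ee^{-tL}$. By \eqref{dob}, it suffices to bound
$\|\dot q\|_1$. The bound $2d$ follows from $\dot q=-qL$. Next, $\ee^{-tL}$ is
the expectation of $(\mathbb I-L/d)^{\mathsf k}$, where $\mathsf k$ is a Poisson
variable with mean $td$. Differentiating the Poisson weights gives
$\|\dot q\|_1\le\mathbb E|\mathsf k-td|/t\le\sqrt{d/t}$.

For the third bound, restrict the indices to the support of $q(t)$, which is the
same for all $t>0$. Put
\[
r_k=\dot q_k/q_k,\qquad I=\sum_kq_kr_k^2,\qquad
\Phi_{jk}=q_j\mathcal A_{jk}.
\]
Then $\|\dot q\|_1\le\sqrt I$. From $\dot q=-qL$ and $\ddot q=-\dot qL$,
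\[
\dot I=\sum_k(2\ddot q_kr_k-\dot q_kr_k^2)
=\sum_{j,k}\Phi_{jk}\bigl(2r_j(r_k-r_j)-r_k^2+r_j^2\bigr)
=-\sum_{j,k}\Phi_{jk}(r_k-r_j)^2 .
\]
At a fixed time, relabel so that $r_1\le r_2\le\cdots$. Set $g_l=r_{l+1}-r_l$
and $S_l=\sum_{k>l}\dot q_k$. Since $\sum_k\dot q_k=0$, we have
$0\le S_l\le\|\dot q\|_1/2$ and $I=\sum_lS_lg_l$. Also, $S_l$ is the net flow
into $\{k>l\}$, so $S_l\le\sum_{j\le l<k}\Phi_{jk}$. For $j<k$ we have
$(r_k-r_j)^2\ge\sum_{j\le l<k}g_l^2$. Therefore $-\dot I\ge\sum_lS_lg_l^2$, and
\[
I^2\le\Bigl(\sum_lS_l\Bigr)\Bigl(\sum_lS_lg_l^2\Bigr)
\le\frac{n-1}2\sqrt I\,(-\dot I).
\]
Thus $\frac d{dt}I^{-1/2}\ge1/(n-1)$ while $I>0$. Since $I$ is nonincreasing,
$\sqrt{I(t)}\le(n-1)/t$, which proves \eqref{speed}.

By \eqref{mix}, $\on{L\ee^{-tL}}\le\on{L\ee^{-tL/2}}\,\ee^{1-t/(2T)}$.
Integrating with the second bound in \eqref{speed} gives $C\sqrt{dT}$. Using the
first bound for $t\le1/d$ and the third for $t>1/d$ gives $Cn\ln(2+dT)$.
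\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let \eqref{pf} and Assumptions~\ref{a1} and~\ref{a2} hold, and let $\gamma$
evolve under \eqref{law}--\eqref{trig} with any $k_{PF},\eta>0$. Suppose that
the gains satisfy \eqref{gain} for some $\varepsilon\in(0,1/2]$. Put
\[
\lambda_{TC}=\frac{\varepsilon a}{60\,bT},\qquad\kappa=C_0\,\varepsilon^{-3},
\]
where $C_0$ is a sufficiently large absolute constant. Then, for all $t\ge0$,
\begin{equation}\label{iss}
J(t)\le\kappa J(0)\ee^{-\lambda_{TC}t}
+\frac\kappa b\int_0^t\ee^{-\lambda_{TC}(t-s)}w(s)\,ds .
\end{equation}
Moreover, with
$\bar u(t)\trieq\kappa\bigl(adJ(0)\ee^{-\lambda_{TC}t}+\Lambda\bar w\bigr)$,
every UAV satisfies
\begin{align}
|\dot\gamma_i(t)-\dot\gamma_d(t)|
&\le\ee^{-bt}|\dot\gamma_i(0)-\dot\gamma_d(0)|
+\frac{2\bar u(t)+\sup_s|\ddot\gamma_d(s)|}b,\label{pace}\\
t^i_{k+1}-t^i_k
&\ge\max\Biggl\{\sqrt{\frac{2c_1}{\bar u(t^i_k)}},\
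\frac{bc_1}{\bar u(t^i_k)}\Biggr\}.\label{miet}
\end{align}
The factor $\Lambda$, defined in \eqref{Lambda}, is at most $Cn^2\ln n$ on every
digraph satisfying Assumption~\ref{a2}.
\end{theorem}
\begin{proof}
Let $y=(\gamma,\dot\gamma/b)$, with each component taken modulo $1_n$. The
desired pace then drops out of \eqref{loop}, and
\begin{equation}\label{voc}
y(t)=\ee^{btB(M)}y(0)+\frac1b\int_0^t\ee^{b(t-s)B(M)}
\begin{bmatrix}0\\f(s)\end{bmatrix}ds .
\end{equation}
Put $\mu=\delta a/b$, so that $\delta bM=\mu L$ and $\lambda_{TC}=\mu/T$.
Lemma~\ref{lem:fac} and \eqref{mix} give
$\on{\ee^{btB(M)}}\le C\varepsilon^{-2}\ee^{-\lambda_{TC}t}$. Since
$\diam f\le2w$, this proves \eqref{iss}.

Next apply $L$ to both components of \eqref{voc}. It commutes with the blocks of
$G_\tau(M)$, so Lemmas~\ref{lem:fac} and~\ref{lem:speed} give
\begin{align*}
\diam(L\gamma(t))
&\le C\varepsilon^{-2}\Bigl(\on{L\ee^{-\mu tL}}J(0)
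+\frac{\bar w}b\int_0^\infty\on{L\ee^{-\mu sL}}\,ds\Bigr)\\
&\le C\varepsilon^{-2}\Bigl(dJ(0)\ee^{-\lambda_{TC}t}
+\frac{\Lambda\bar w}{\delta a}\Bigr).
\end{align*}
The vector $L\gamma$ is nonnegative at a node where $\gamma$ is largest and
nonpositive at a node where $\gamma$ is smallest. Hence
$|(L\gamma)_i|\le\diam(L\gamma)$. Also $|f_i|\le\bar w\le2\Lambda\bar w$, since
$dT\ge1/2$. For large enough $C_0$, it follows that $|u_i(t)|\le\bar u(t)$ for
all $i$ and $t$.

The pace error $v_i=\dot\gamma_i-\dot\gamma_d$ satisfies
$\dot v_i=-bv_i-u_i-\ddot\gamma_d$. By \eqref{mix} and \eqref{gain},
$a/T\le b^2/c_*$, so $\lambda_{TC}\le b/2$. Thus
$\bar u(s)\le\ee^{b(t-s)/2}\bar u(t)$ for $s\le t$, and integration gives
\eqref{pace}.

Suppose that $\Delta=t^i_{k+1}-t^i_k$ is finite. The kernel in \eqref{eint} is
at most $\min\{t-s,1/b\}$, and $\bar u$ is nonincreasing. Since $|e_i|$ reaches
the threshold at $t^i_{k+1}$,
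\[
c_1\le\bar u(t^i_k)\min\{\Delta^2/2,\ \Delta/b\},
\]
which is \eqref{miet}. The bound on $\Lambda$ follows from the upper bound on
$T$ in \eqref{mix}.
\end{proof}

\begin{remark}\label{rem:ult}
Estimate \eqref{iss} gives the ultimate bound
\[
\limsup_{t\to\infty}J(t)\le\frac{60\kappa}\varepsilon\,\frac Ta\,
\limsup_{t\to\infty}w(t).
\]
By equivalence of norms, \eqref{iss} and \eqref{pace} imply an inequality of the
form stated in \cite[Theorem~1]{Kang25}. Unlike the bounds given there,
\eqref{iss} and \eqref{miet} do not involve $\ddot\gamma_d$.
\end{remark}

\begin{remark}\label{rem:gains}
The proof in \cite{Kang25} requires a certain $2\times2$ matrix $U$ to be
positive semidefinite. In the notation of that paper, this forces
$b^2/a\ge n+2n^2\lambda_{max}(\Psi)/\lambda_{min}(\Xi)$. Evaluating its Lyapunov
equation on an eigenvector gives
$\lambda_{min}(\Xi)\le2\sigma_2\lambda_{max}(\Psi)$. Hence
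$b^2/a\ge n+n^2/\sigma_2\ge2n$, and all these gains satisfy \eqref{gain} with
$\varepsilon=1/2$. On a directed ring, that proof needs $b^2/a$ of order at
least $n^4$, whereas $b^2/a\ge4$ suffices here. The simulation in \cite{Kang25}
has $n=5$ and $b^2/a\approx6.2<2n$. It lies outside the range of that proof and
is covered by Theorem~\ref{thm:main} with $\varepsilon=1/2$.
\end{remark}

\section{WORST-CASE EXAMPLES}\label{sec:ex}
This section tests Theorem~\ref{thm:main} against exact examples. We regard
$\bar\alpha$ as an arbitrary bounded, piecewise continuous input, which is all
that the proof above uses. Every such input is produced by a bounded along-track
error $e_{PF}$ when the planned speeds are bounded away from zero.

\begin{theorem}\label{thm:low}
The closed loop \eqref{law}--\eqref{trig} has the following properties.
\begin{enumerate}
\item[(i)] If $b^2/a<c_*n-C/n$, then on some strongly connected digraph with $n$
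nodes, $J$ grows exponentially from some initial conditions, even with
$\bar\alpha=0$. If $b^2/a<2d$, the same happens on some strongly connected
digraph with maximum in-degree $d$.
\item[(ii)] Fix any digraph with a spanning tree and any $a,b>0$. Suppose that
$J(0)=0$ implies
$\sup_t\diam\gamma(t)\le\kappa_\alpha\sup_{t,i}|\bar\alpha_i(t)|+\kappa_hc_1$
for all inputs and all constant thresholds $h=c_1$. Then
$\kappa_\alpha\ge2T/(\ee a)$.
\item[(iii)] Take the directed ring with $n\ge4$, $a\le b^2$, and
$\dot\gamma_d=1$. For every small enough constant threshold $h=c_1$, some input
and initial condition give
\[
\limsup_{t\to\infty}|\dot\gamma_i(t)-1|\ge\frac{n\bar w}{Cb},\qquad
\liminf_{k\to\infty}(t^i_{k+1}-t^i_k)\le C\sqrt{\frac{c_1}{n\bar w}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that $L$ has an eigenvalue $\lambda$ with
$a(\im\lambda)^2>b^2\re\lambda$, and let $z=a\lambda/b^2$. In \eqref{roots},
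$0\le\xi\le1/2$ would give $\omega^2\le\sigma$. Hence $\re s_+>0$. Let
$v^\top L=\lambda v^\top$ with $v\ne0$, so that $v^\top1_n=0$. The scalar
$\psi=v^\top(\dot\gamma-bs_-\gamma)$ satisfies $\dot\psi=bs_+\psi+v^\top f$.
Since $f$ is bounded independently of the initial condition, $\psi$ and $J$ grow
exponentially when $|\psi(0)|$ is large.

To find such an eigenvalue, use the circulants of \cite{Agaev}, in which node
$i$ receives from $i+1,\dots,i+k$ modulo $n$. With $\beta=\pi/n$ and
$\phi=(k+\frac12)\beta$, one eigenvalue is
\[
\lambda=\sum_{l=1}^k(1-\ee^{-2\ii l\beta})
=\frac\phi\beta-\frac{\sin\phi\cos\phi}{\sin\beta}
+\ii\,\frac{\sin^2\phi-\sin^2(\beta/2)}{\sin\beta}
=n\zeta(\phi)+O(1/n).
\]
Take $k=\lfloor\phi_*/\beta\rfloor$. Then $|\phi-\phi_*|\le\beta/2$. Since
$\phi_*$ is an interior maximum, $(\im\lambda)^2/\re\lambda\ge c_*n-C/n$ for
large $n$. Enlarging $C$ makes the claim vacuous for the remaining $n$.

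For the second claim, arrange $m$ groups of $d$ nodes in a ring, and let each
node receive from all nodes of the next group. Then
$\lambda=d(1-\ee^{2\pi\ii/m})$ is an eigenvalue, and
$(\im\lambda)^2/\re\lambda=d(1+\cos(2\pi/m))\to2d$ as $m\to\infty$.

(ii) Since $|e_j|\le c_1$, letting $c_1\to0$ on bounded time intervals shows
that the linear system with $e=0$ has gain at most $\kappa_\alpha$. By
\eqref{dob}, there is a difference $r$ of two coordinate row vectors with
$\|r\ee^{-TL}\|_1=2/\ee$. In the time variable $\tau=bt$, let the row vector
$\varphi$ be the impulse response from $\bar\alpha/b^2$ to $r\gamma$. Choosing
inputs that match its signs gives
$\int_0^\infty\|\varphi\|_1\le b^2\kappa_\alpha$. Its Laplace transform is
$r((s^2+s)\mathbb I+M)^{-1}$.

We now use Bochner's subordination with the inverse Gaussian probability
densities
\[
g_\tau(t)=\frac\tau{\sqrt{4\pi t^3}}\,\ee^{-(\tau-t)^2/(4t)},\qquad
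\int_0^\infty\ee^{-(s^2+s)t}g_\tau(t)\,dt=\ee^{-s\tau}\quad(s\ge0).
\]
Uniqueness of Laplace transforms gives
$r\ee^{-tM}=\int_0^\infty g_\tau(t)\varphi(\tau)\,d\tau$. Because
$\|r\ee^{-tL}\|_1$ is nonincreasing,
\[
b^2\kappa_\alpha\ge\int_0^\infty\|r\ee^{-tM}\|_1\,dt
=\frac{b^2}a\int_0^\infty\|r\ee^{-tL}\|_1\,dt\ge\frac{b^2}a\,\frac{2T}\ee .
\]

(iii) Let node $j$ receive from $j+1$. Put $q=2\pi/n$ and $\omega=(a/b)\sin q$,
fix $R>0$, and prescribe $\gamma_j=t+x_j$ with $x_j=R\cos(\omega t+qj)$. This
motion determines the events and the errors $e_j$. It solves \eqref{loop} for the
input $\bar\alpha=\ddot x+b\dot x+aLx-a\mathcal Ae$. The first three terms sum
to a sinusoid of amplitude $R|a(1-\cos q)-\omega^2|\le Raq^2$. Hence
$\bar w\le2Raq^2$ for small $c_1$. The pace error has amplitude $R\omega$, and
$u_j=-\ddot x_j-b\dot x_j$ has amplitude
\[
U\ge bR\omega=Ra\sin q\ge\frac{n\bar w}{2\pi^2}.
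\]
This proves the first inequality. In each period, $u_j\ge U/2$ on an interval of
fixed length. For small $c_1$, an event occurs in the first half of this
interval. Otherwise $|e_j|\le c_1$ and $\ddot e_j+b\dot e_j\ge U/2$ would both
hold there, and integration against a fixed smooth bump function would give a
contradiction. By \eqref{eint}, the next event follows within time
$(1+o(1))\sqrt{4c_1/U}$ as $c_1\to0$.
\end{proof}

\begin{remark}
Part (ii) shows that the gain in Remark~\ref{rem:ult} has the optimal order with
respect to $\bar\alpha$ on every digraph. It also shows that any estimate of the
form \eqref{iss} must have $\lambda_{TC}\le\ee\kappa a/(2bT)$. On the directed
ring, $d=1$ and $T$ is of order $n^2$, so $\Lambda$ is of order $n$. By part
(iii), the factor $\Lambda$ in \eqref{pace} and \eqref{miet} therefore has the
correct order there.
\end{remark}

\begin{remark}\label{rem:slow}
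Let $\mathcal N_1=\{2\}$, $\mathcal N_i=\{1,i+1\}$ for $1<i<n$, and
$\mathcal N_n=\emptyset$. The Markov chain with generator $-L$ leaves node $1$
at rate $1$, and then reaches $n$ before returning with probability $2^{2-n}$.
Hence $\on{\ee^{-tL}}\ge1-2^{2-n}t$ and $T\ge2^{n-3}$. The inter-event bound of
\cite{Kang25} is at most $c_1/(an\kappa_2k_{PF}\rho)$, where $\kappa_2$ is its
ISS gain in Euclidean norms. For a fixed $\eta$ and a fixed positive lower bound
on the planned speeds, part (ii) shows that $a\kappa_2$ is at least of order
$T/\sqrt n$. That bound is therefore exponentially small in $n$ on this digraph,
whatever the gains. In contrast, \eqref{miet} involves the network only through
$d\le2$ and $\Lambda\le Cn^2\ln n$.
\end{remark}

\section{CONCLUSION}\label{sec:con}
We analyzed the event-triggered law of \cite{Kang25} on fixed digraphs with a
spanning tree, for gains that satisfy $b^2/a>\min\{c_*n,2d\}$ with a fixed
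relative margin. The coordination error has an overshoot constant independent of
the network, and its rate and disturbance gain are determined, up to constants,
by the mixing time. The pace error and the inter-event times obey bounds whose
dependence on the network is polynomial in $n$. We have not optimized the
dependence on the margin. The worst-case amplification of disturbances in the
last two bounds lies between orders $n$ and $n^2\ln n$, and closing this gap
remains open. Switching networks, delays, and limits on $\dot\gamma_i$ and
$\ddot\gamma_i$ are not covered.

\begin{thebibliography}{99}\small
\bibitem{Xargay} E. Xargay et al., ``Time-critical cooperative path following of
multiple unmanned aerial vehicles over time-varying networks,'' \emph{J.
Guidance, Control, and Dynamics}, vol.~36, no.~2, 2013.
\bibitem{Cichella} V. Cichella et al., ``Cooperative path following of multiple
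multirotors over time-varying networks,'' \emph{IEEE Trans. Automation Science
and Engineering}, vol.~12, no.~3, 2015.
\bibitem{Seyboth} G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson,
``Event-based broadcasting for multi-agent average consensus,''
\emph{Automatica}, vol.~49, no.~1, 2013.
\bibitem{Berneburg} J. Berneburg and C. Nowzari, ``Robust dynamic
event-triggered coordination with a designable minimum inter-event time,''
arXiv:1903.04734, 2019.
\bibitem{Kang25} H. Kang, I. Kaminer, V. Cichella, and N. Hovakimyan,
``Coordinated path following of UAVs using event-triggered communication over
networks with digraph topologies,'' arXiv:2503.08129, 2025.
\bibitem{Kang23} H. Kang, I. Kaminer, V. Cichella, and N. Hovakimyan,
``Coordinated path following of UAVs using event-triggered communication over
time-varying networks with digraph topologies,'' arXiv:2307.06961, 2023.
\bibitem{Zhu} J. Zhu, Y.-P. Tian, and J. Kuang, ``On the general consensus
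protocol of multi-agent systems with double-integrator dynamics,'' \emph{Linear
Algebra Appl.}, vol.~431, 2009.
\bibitem{Parsegov} S. Parsegov and P. Chebotarev, ``Second-order agents on ring
digraphs,'' arXiv:1811.09306, 2018.
\bibitem{Agaev} R. Agaev and P. Chebotarev, ``On the spectra of nonsymmetric
Laplacian matrices,'' \emph{Linear Algebra Appl.}, vol.~399, pp.~157--168, 2005.
\bibitem{Chebotarev} P. Chebotarev, ``Digraph Laplacian spectra: The 2005
polygon conjecture fails for all orders above four,'' arXiv:2610.14100, 2026.
\bibitem{Tegling} E. Tegling, B. Bamieh, and H. Sandberg, ``Scale fragilities in
localized consensus dynamics,'' arXiv:2203.11708, 2022.
\bibitem{Hansson} J. Hansson and E. Tegling, ``Closed-loop design for scalable
performance of vehicular formations,'' arXiv preprint, 2024.
\bibitem{Bezdek} K. Bezdek, Z. L\'angi, M. Nasz\'odi, and P. Papez,
``Ball-polyhedra,'' \emph{Discrete Comput. Geom.}, vol.~38, 2007.
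\bibitem{Osserman} R. Osserman, ``Bonnesen-style isoperimetric inequalities,''
\emph{Amer. Math. Monthly}, vol.~86, 1979.
\bibitem{Thomee} V. Thom\'ee, ``Stability of difference schemes in the
maximum-norm,'' \emph{J. Differential Equations}, vol.~1, 1965.
\bibitem{Ito} S. Ito and A. Dechant, ``Stochastic time evolution, information
geometry, and the Cram\'er--Rao bound,'' \emph{Phys. Rev. X}, vol.~10, 021056,
2020.
\end{thebibliography}
\end{document}
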